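# On the Limits of Static Solutions in Two-Stage Robust Packing under Coupled Uncertain Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Awasthi, Goyal and Lu showed that a static solution is a polylogarithmic, and nearly best possible, approximation for two-stage robust packing when the uncertainty set is column-wise and constraint-wise. We determine how far this conclusion extends. We measure the distance of a convex uncertainty set from their class by a coupling factor $\omega$, and consider instances with $m$ rows and $n\le m$ columns. The worst-case adaptivity gap is $\omega$ up to logarithmic factors.

When the set is accessed through an optimization oracle, the best exponent of a polynomial-time approximation ratio is unconditionally that of $\min(\omega,m^{1/2})$. When the set is given by a linear program of size at most $2^{m^\epsilon}$, it is that of $\min(\omega,m^{1/3})$, up to an additive $\epsilon/3$. The lower bound in this case assumes that 3SAT with $M$ clauses has no randomized $2^{O(M^{0.7})}$-time algorithm. Static solutions are therefore nearly optimal up to these two thresholds, and we give algorithms that beat them beyond the thresholds.

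For succinctly described sets that admit polynomial-time linear optimization, we also rule out a ratio of $m^{1/3-\epsilon}$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$. The hard instances behind these bounds have non-negative data.

## 1 Introduction

A planner who allocates resources before knowing what future requests will consume can either fix the whole allocation now or postpone part of it. Postponing leads to the two-stage adjustable robust packing problem $\Pi_{\mathsf{AR}}$:

$$
z_{\mathsf{AR}}=\max_{x\ge0,\;Ax\le h}\; c^Tx+Q(h-Ax),\qquad Q(h')=\inf_{B\in\mathcal U}\ \max_{y\ge0}\{d^Ty\mid By\le h'\}. \tag{1.1}
$$

Here $c,d\ge 0$, and $\mathcal U\subseteq\mathbb R_+^{m\times n}$ is compact, convex and down-monotone. We assume that $m,n\ge2$ and that $z_{\mathsf{AR}}$ is finite. Fixing everything now leads to the static problem

$$
z_{\mathsf{Rob}}=\max\{c^Tx+d^Ty\mid Ax+By\le h\ \ \forall B\in\mathcal U,\ \ x,y\ge0\}, \tag{1.2}
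$$

which is tractable whenever linear optimization over $\mathcal U$ is. The ratio $z_{\mathsf{AR}}/z_{\mathsf{Rob}}$ is the *adaptivity gap*.

A *$\rho$-approximation* returns a first-stage decision $x$ and a number $\zeta$ with $z_{\mathsf{AR}}/\rho\le\zeta\le c^Tx+Q(h-Ax)$. In particular, it estimates $z_{\mathsf{AR}}$ within a factor $\rho$.

Bertsimas, Goyal and Lu [6] characterized the adaptivity gap and showed that it can be as large as $m$. Awasthi, Goyal and Lu [3] then considered *column-wise and constraint-wise* sets, where each defining constraint involves one column or one row of $B$. For these sets they proved a gap of $O(\log n\log(m+n))$ and an $\Omega(\log n)$ hardness of approximation. They concluded that static solutions are close to the best efficient approximation. With negative entries allowed in $B$ and $d$, they raised the hardness to $2^{\log^{1-\epsilon}m}$.

Nelson's set cover bound [19], combined with the reduction in [3], gives hardness $2^{\log^{1-o(1)}m}$ for non-negative data under a subexponential-time assumption. El Housni and Goyal [12] showed that piecewise static policies with polynomially many pieces do not substantially improve on static ones in the worst case. Ratios of $O(\sqrt m)$, and polylogarithmic ratios for packing polytopes, are known for a different model in which the right-hand side is uncertain [5, 11]. For (1.1) with a general set, we know of no published polynomial lower bound and no published $o(m)$-approximation.

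We ask how much coupling between rows and columns the conclusion of [3] can tolerate. Let $\mathcal U^+$ consist of all matrices each of whose rows and columns occurs, in the same position, in some matrix of $\mathcal U$. This is the smallest column-wise and constraint-wise set containing $\mathcal U$. The *coupling factor* of $\mathcal U$ is

$$
\omega(\mathcal U)=\min\{\omega\ge1\mid \mathcal U^+\subseteq\omega\,\mathcal U\}.
$$

The class studied in [3] is the case $\omega(\mathcal U)=1$. If each defining constraint involves only entries lying in some $k$ rows and columns, then $\omega(\mathcal U)\le k$ (Proposition 6.1). Bertsimas et al. [7] use similar scaling factors to compare coupled sets with constraint-wise ones.

For algorithmic statements, $\mathcal U$ is a rational polytope, given in one of three ways.

- *Oracle:* we may only call a linear optimization oracle for $\mathcal U$.
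- *Tractable description:* we are given a string from which a fixed polynomial-time algorithm optimizes any linear function over $\mathcal U$. This is the computational assumption made in [3].
- *LP formulation of size $N$:* $\mathcal U$ is a coordinate projection of a given bounded polyhedron $\{z\in\mathbb R^N_+\mid Ez=f\}$.

### 1.1 Our Contributions.

**Hardness of Approximation.** We construct instances with $\omega(\mathcal U)\le\omega$ on which it is hard to tell whether the adaptivity gap is $1$ or $\omega$. On these instances no efficient algorithm improves at all on the static guarantee. This holds in the following ranges.

| Access to $\mathcal U$ | Range | Assumption |
|---|---|---|
| Oracle | $\omega\le\sqrt m/\log m$ | none |
| Tractable description | $\omega=\lfloor m^\alpha\rfloor$, $\alpha<1/3$ | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| LP formulation, $N\le2^{m^\epsilon}$ | $\omega=\lfloor m^\alpha\rfloor$, $\alpha<1/3$ | Hypothesis 2.3 |

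For tractable descriptions, a ratio of $n^{1-\epsilon}$ is also impossible unless $\mathsf P=\mathsf{NP}$. In the first two models, and with negative entries allowed in $A$, the exponents $1/2$ and $1/3$ remain lower bounds for algorithms that only have to output a first-stage decision.

**Matching Algorithms.** We give an $O(\sqrt m\log^2n)$-approximation that uses only the oracle. For LP formulations we give a randomized $O((m\log N)^{1/3}\log^5m\log^2n)$-approximation. So the first and third ranges cannot be extended by a power of $m$, apart from the dependence on $\epsilon$ (Corollary 6.2). For tractable descriptions we do not determine the exponent. Under the stated assumption it lies between $1/3$ and $1/2$.

**Techniques.** Several ingredients come from elsewhere.

- Hiding a random solution from an oracle is a standard device; see, for example, [21].
- Replacing the hidden solution by a list-decodable encoding of an NP witness follows Umans [22] and Dobzinski and Vondrák [10].
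- The LP lower bound is a subexponential reduction in the spirit of [1]. Its linear program describes the prover's strategies in an interactive PCP [15], with the array encoding of [2].
- Treating large and small coordinates separately is familiar from the analysis of affine policies [5].
- The $m^{1/3}$ algorithm uses one round of the Lovász–Schrijver lift [16].

**Outline.** Section 2 contains the lower bounds. Section 3 reduces approximation to a partial covering problem, which Sections 4 and 5 solve. Section 6 compares the results with static solutions.

Throughout, $e$ is the all-ones vector, $e_i$ is a unit vector, $H_n$ is the $n$-th harmonic number, and $\log$ has base two.

## 2 Hardness of Approximation.

We prove three lower bounds. In each of them $A=0$, $c=0$, $h=e$ and $d=e$.

**Theorem 2.1.** *Let $\omega\ge2$ and $m\ge12\omega^2$ be integers. Suppose a randomized oracle algorithm achieves a ratio less than $\omega$, with probability at least $2/3$, on every instance with $m$ rows, $n\le m$ and $\omega(\mathcal U)\le\omega$. Then it makes at least $\frac13\,2^{m/(12\omega^2)}$ queries in the worst case.*

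**Theorem 2.2.** *Consider sets with tractable descriptions and $n\le m$.*

*(a) Fix a rational $0<\alpha<1/3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm achieves a ratio less than $\lfloor m^\alpha\rfloor$, even when $\omega(\mathcal U)\le\lfloor m^\alpha\rfloor$.*

*(b) Fix $\epsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves the ratio $n^{1-\epsilon}$.*

The third bound needs a quantitative assumption.

**Hypothesis 2.3.** *No bounded-error randomized algorithm decides 3SAT instances with $M$ clauses in time $2^{O(M^{0.7})}$.*

This follows from the randomized form of Manurangsi's Almost-ETH [17]. We do not use ETH, whose refutation is reported in [17].

**Theorem 2.4.** *Fix a rational $0<\alpha<1/3$ and $\epsilon>0$. Under Hypothesis 2.3, no randomized algorithm running in time polynomial in the input length achieves a ratio less than $\lfloor m^\alpha\rfloor$. This holds even when $n\le m$, $\omega(\mathcal U)\le\lfloor m^\alpha\rfloor$, and $\mathcal U$ has an LP formulation of size $N\le2^{m^\epsilon}$.*

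We use the Chernoff bound in the following form. If $X$ is a sum of independent $[0,1]$-valued variables and $R\ge6\,\mathbb EX$, then

$$
\Pr[X\ge R]\le2^{-R}. \tag{2.1}
$$

### 2.1 Block Instances.

Fix an alphabet $\Sigma$ and an integer $\omega\le n$. The rows are the pairs $(j,a)\in[n]\times\Sigma$, and column $j$ is zero outside the rows $(j,\cdot)$. We identify such a matrix with a *table* $b=(b_{ja})$.

A *word* $\sigma\in\Sigma^n$ has the 0/1 table $\chi_\sigma$ with ones at the entries $(j,\sigma_j)$. A table $w\ge0$ is *substochastic* if $\sum_aw_{ja}\le1$ for every $j$. Let

$$
\mathcal U_0=\Big\{b\in[0,1]^{n\times\Sigma}\ \Big|\ \sum_j\max_ab_{ja}\le n/\omega\Big\}.
$$

For a set $\mathcal S$ of words, let $\mathcal U(\mathcal S)$ be the down-monotone closure of $\mathsf{conv}(\mathcal U_0\cup\{\chi_\sigma\mid\sigma\in\mathcal S\})$.

**Lemma 2.5.** *Let $\mathcal U_0\subseteq\mathcal U\subseteq[0,1]^{n\times\Sigma}$. Then $\omega(\mathcal U)\le\omega$ and $z_{\mathsf{Rob}}=n$. Moreover:*

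*(i) If $\chi_\sigma\in\mathcal U$ for some word $\sigma$, then $z_{\mathsf{AR}}=n$.*

*(ii) If $\langle b,\chi_\tau\rangle\le n/\omega$ for all $b\in\mathcal U$ and all words $\tau$, then $z_{\mathsf{AR}}=\omega n$. This condition holds for $\mathcal U=\mathcal U_0$.*

*Proof.* The box $[0,1]^{n\times\Sigma}$ contains $\mathcal U^+$ and is contained in $\omega\,\mathcal U_0$. This bounds the coupling factor. Every entry of the table can equal $1$ in $\mathcal U_0$, so the static constraints are $y\le e$, and $z_{\mathsf{Rob}}=n$.

The columns have disjoint supports. Hence the recourse value for a table $b$ is $\sum_j1/\lambda_j$, where $\lambda_j=\max_ab_{ja}$. This is at least $n$, with equality for $b=\chi_\sigma$.

In case (ii) we have $\sum_j\lambda_j\le n/\omega$. Therefore $\sum_j1/\lambda_j\ge n^2/\sum_j\lambda_j\ge\omega n$, and the constant table $1/\omega$ attains equality. □

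The next lemma identifies the words that can affect the answer to an optimization query. By down-monotonicity, it suffices to consider non-negative objectives: replace negative weights by zero, and set the corresponding entries of the optimizer to zero.

**Lemma 2.6.** *Given a table $w\ge0$, one can compute in polynomial time a substochastic table $w'$ such that, for every word $\sigma$,*

$$
\langle w,\chi_\sigma\rangle>\max_{b\in\mathcal U_0}\langle w,b\rangle\quad\Longrightarrow\quad\langle w',\chi_\sigma\rangle>n/\omega .
$$

*Proof.* Let $s_j=\sum_aw_{ja}$. By LP duality, we can compute $\theta\ge0$ such that

$$
\max_{b\in\mathcal U_0}\langle w,b\rangle=\theta n/\omega+\sum_j(s_j-\theta)_+ .
$$

If $\theta=0$, no word satisfies the premise, and we take $w'=0$. Otherwise let $w'_{ja}=w_{ja}/\max(\theta,s_j)$. Then $w_{ja}\le\theta w'_{ja}+(s_j-\theta)_+$. Summing this over the entries $(j,\sigma_j)$ proves the claim. □

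### 2.2 Sets Given by an Oracle.

*Proof of Theorem 2.1.* Let $|\Sigma|=6\omega$ and $n=\lfloor m/(6\omega)\rfloor$, and add zero rows to reach $m$ rows. Then $n/\omega\ge m/(12\omega^2)\ge1$. Choose a word $\sigma$ uniformly at random. By Lemma 2.5, the algorithm distinguishes $\mathcal U_0$ from $\mathcal U(\{\sigma\})$ with advantage at least $1/3$.

Let the oracle for $\mathcal U(\{\sigma\})$ answer as the oracle for $\mathcal U_0$ does, whenever that answer is optimal. Fix the algorithm's coins and consider the $T$ queries that it makes on $\mathcal U_0$. These queries do not depend on $\sigma$.

For each query $w$, the quantity $\langle w',\chi_\sigma\rangle$ is a sum of independent $[0,1]$-valued variables, and its mean is at most $n/(6\omega)$. By (2.1) and Lemma 2.6, the two runs coincide except with probability at most $T2^{-n/\omega}$. Hence $T\ge\frac13\,2^{n/\omega}$. □

### 2.3 Sets with Tractable Descriptions.

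We now replace the hidden word by an encoding of a satisfying assignment. By Lemma 2.6, linear optimization stays easy if we can list all codewords that have a large inner product with a given substochastic table. We concatenate two codes.

**Lemma 2.7.** *Let $\mathcal Y$ be a finite set, let $q\ge2$, and let $K=\lceil\log(q|\mathcal Y|)\rceil+6$. With probability at least $1-2^{-6q}$, a uniformly random map $C:\mathcal Y\to[q]^q$ has the following property. For every substochastic $q\times q$ table $w$, the list*

$$
L(w)=\{y\in\mathcal Y\mid\langle w,\chi_{C(y)}\rangle\ge K\}
$$

*has fewer than $q$ elements.*

*Proof.* Fix a $q$-element set $Y\subseteq\mathcal Y$ and a word $\tau\in[q]^q$. The sum $\sum_{y\in Y}\langle\chi_\tau,\chi_{C(y)}\rangle$ is binomial with mean $q$. By (2.1), it reaches $qK$ with probability at most $2^{-qK}$.

There are at most $(q|\mathcal Y|)^q$ pairs $(Y,\tau)$. So with the stated probability, all these sums are less than $qK$. A non-negative linear function on substochastic tables is maximized at some $\chi_\tau$. Hence the same strict bound holds with any substochastic $w$ in place of $\chi_\tau$, and no $Y$ is contained in $L(w)$. □

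We call such a map $C$ *good*.

The outer code is a folded Reed–Solomon code. Let $q$ be a prime and let $g$ generate $\mathbb F_q^*$. For $p\in\{0,1\}^r$, let $f_p\in\mathbb F_q[X]$ be the polynomial of degree less than $r$ with coefficient vector $p$. Put

$$
F_\xi(p)=\big(f_p(\xi),f_p(g\xi),\dots,f_p(g^{s-1}\xi)\big)\in\mathbb F_q^s,\qquad \xi\in\mathbb F_q .
$$

**Lemma 2.8** (Parvaresh and Vardy [20], Guruswami and Rudra [14]). *Fix $s\ge2$, and let $q>r$ be a sufficiently large prime. Put $\ell=\lfloor q^{2/(s+1)}\rfloor+1$ and $D=\ell sr$. Given lists $L_\xi\subseteq\mathbb F_q^s$ of size at most $q$, one can find in time $q^{O(s)}$ all $p$ such that $F_\xi(p)\in L_\xi$ for more than $D$ values of $\xi$.*

Appendix A gives the short proof for these parameters.

*Proof of Theorem 2.2.* Let $\varphi$ be a Boolean circuit with $r$ inputs, where $r$ is large. For a constant $0<\delta<1$, take $s=\lceil8/\delta\rceil$ and a prime $q\in[r^{4/\delta},2r^{4/\delta}]$. Then $D\le2sq^{\delta/2}$.

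(a) Let $\delta=1-3\alpha$, and draw $C:\mathbb F_q^s\to[q]^q$ at random. Then $K=O(\log q)$, and the table of $C$ has polynomial size. The columns are the $n=q^2$ pairs $(\xi,i)\in\mathbb F_q\times[q]$, and the alphabet is $[q]$. Thus $m=q^3$ and $\omega=\lfloor m^\alpha\rfloor\le q^{1-\delta}$. For large $r$,

$$
q(D+K)\le n/\omega. \tag{2.2}
$$

Encode $p$ by the word $\sigma(p)$ whose symbol at $(\xi,i)$ is $C(F_\xi(p))_i$. Let

$$
\mathcal U=\mathcal U(\{\sigma(p)\mid\varphi(p)=1\}).
$$

The description of $\mathcal U$ consists of $\varphi$, $C$ and the parameters. By Lemma 2.5, $z_{\mathsf{AR}}=n$ if $\varphi$ is satisfiable, and $z_{\mathsf{AR}}=\omega n$ otherwise.

We claim that the description is tractable whenever $C$ is good. Given an objective $w$, compute $w'$ by Lemma 2.6 and split it into $q$ tables $w'_\xi$ of size $q\times q$. Compute each list $L_\xi=L(w'_\xi)$ by enumeration.

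The part of $\langle w',\chi_{\sigma(p)}\rangle$ that comes from $\xi$ is at most $q$, and it is less than $K$ unless $F_\xi(p)\in L_\xi$. By (2.2), every $p$ with $\langle w',\chi_{\sigma(p)}\rangle>n/\omega$ therefore has $F_\xi(p)\in L_\xi$ for more than $D$ values of $\xi$. Lemma 2.8 lists all such $p$. We keep those with $\varphi(p)=1$ and compare their words with an optimizer over $\mathcal U_0$. By Lemma 2.6, the best of these points is optimal over $\mathcal U$.

The map $C$ is good with probability at least $1-2^{-6q}$. So an algorithm with ratio less than $\omega$, stopped at its time bound, decides satisfiability with bounded error.

(b) We may assume that $\epsilon<1$. Let $\delta=\epsilon$ and omit the inner code. Thus $n=q$, $\Sigma=\mathbb F_q^s$ and $\sigma(p)_\xi=F_\xi(p)$. Take $\omega=\lfloor q/(D+1)\rfloor$, which exceeds $n^{1-\epsilon}$ for large $r$.

Given $w'$, let $L_\xi=\{a\mid w'_{\xi a}\ge1/q\}$, which has at most $q$ elements. A word with at most $D$ symbols in these lists has inner product at most $D+1\le n/\omega$ with $w'$. The rest of the proof is unchanged, and the reduction is now deterministic. □

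### 2.4 Sets Given by an LP Formulation.

We use Dinur's PCP theorem [9] in the form stated in [17]. There is a constant $\gamma>0$ and a polynomial-time reduction that maps a 3CNF formula with $M_0$ clauses to a 3CNF formula $\psi$ with $M=O(M_0\,\mathrm{polylog}\,M_0)$ clauses. It preserves satisfiability. If the input is unsatisfiable, then every assignment violates at least $\gamma M$ clauses of $\psi$.

*Proof of Theorem 2.4.*

**Parameters.** Let $\delta=\min(1-3\alpha,\epsilon)$, and take a prime $q\in[M^{1/\delta},2M^{1/\delta}]$. Put $D=\lceil M^{1/3}\rceil$. After adding dummy variables, divide the variables of $\psi$ into $R=O(M^{2/3})$ groups of size $D$. An assignment to group $l$ is the coefficient vector of a polynomial $f_l\in\mathbb F_q[X]$ of degree less than $D$.

Draw $C:\mathbb F_q^R\to[q]^q$ at random, and assume that it is good. Now $K=O(M^{2/3}\log q)$. Use the same rows and columns as in Theorem 2.2(a), so that $n=q^2$ and $m=q^3$. With $\omega=\lfloor m^\alpha\rfloor$ and $M$ large,

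$$
q(1+D+K)\le n/\omega. \tag{2.3}
$$

**The polytope.** Put $t=\lceil(2D+1)\ln q/\gamma\rceil$, and let $T$ range over all $t$-tuples of clauses.

An *answer* to $T$ is a Boolean assignment $\pi$ that satisfies all clauses in $T$ and is defined on every group containing a variable of $T$. If some $T$ has no answer, then $\psi$ is unsatisfiable and we stop. A vector $y\in\mathbb F_q^R$ *extends $\pi$ at $\xi$* if $y_l=f_l(\xi)$ for every group $l$ assigned by $\pi$.

Introduce a non-negative variable $\mu(T,\pi)$ for every answer. Introduce another, $\mu(T,\pi,\xi,y)$, whenever $y$ extends $\pi$ at $\xi$. Let $P$ be the set of tables $b$ for which the following system is feasible:

$$
\begin{aligned}
\sum_\pi\mu(T,\pi)&=M^{-t}&&\forall\,T,\\
\sum_y\mu(T,\pi,\xi,y)&=\mu(T,\pi)&&\forall\,T,\pi,\xi,\\
b_{(\xi,i),a}&=\sum_{T,\pi}\ \sum_{y:\,C(y)_i=a}\mu(T,\pi,\xi,y)&&\forall\,\xi,i,a.
\end{aligned}
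$$

Every table in $P$ is substochastic. Let $\mathcal U$ be the down-monotone closure of $\mathsf{conv}(\mathcal U_0\cup P)$.

Multiplying the right-hand sides for $P$ by a variable $\theta\in[0,1]$, and those for $\mathcal U_0$ by $1-\theta$, gives an LP formulation of $\mathcal U$. Its size and its construction time are polynomial in

$$
M^t\,2^{3tD}\,q^{R+1}=2^{O(M^{2/3}\log M)}.
$$

In particular, $N\le2^{m^\epsilon}$ for large $M$.

**Satisfiable formulas.** Take a satisfying assignment, with polynomials $f_1,\dots,f_R$. For each $T$, put all the weight on its restriction $\pi$ and on $y=(f_l(\xi))_{l\le R}$. The resulting table is $\chi_\sigma$ for a word $\sigma$. Hence $z_{\mathsf{AR}}=n$.

**Unsatisfiable formulas.** Fix a word $\tau$. Let $L_\xi$ be the list given by Lemma 2.7 for the part of $\chi_\tau$ indexed by $\xi$.

Choose $D$ distinct points $\xi$ and one vector from each of their lists. Coordinatewise interpolation gives $R$ polynomials of degree less than $D$. Reading their nonzero coefficients as true gives an assignment to all variables, which we call a *candidate*. There are at most $q^{2D}$ candidates, and each violates at least a $\gamma$ fraction of the clauses.

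Call $T$ *bad* if some candidate satisfies all its clauses. The fraction of bad tuples is at most $q^{2D}\exp(-\gamma t)\le1/q$.

Suppose that $T$ is not bad, and let $\pi$ be an answer to $T$. Then there are fewer than $D$ points $\xi$ at which some vector of $L_\xi$ extends $\pi$. Otherwise, interpolating through $D$ such vectors would give a candidate that equals $\pi$ on all groups assigned by $\pi$. That candidate would satisfy $T$.

For $b\in P$, we have

$$
\langle b,\chi_\tau\rangle=\sum_{T,\pi,\xi,y}\mu(T,\pi,\xi,y)\,\big|\{i\mid C(y)_i=\tau_{(\xi,i)}\}\big|.
$$

The cardinality in this sum is at most $q$, and it is less than $K$ unless $y\in L_\xi$. So the bad tuples contribute at most $q^2/q=q$, and the others contribute at most $Dq+qK$. By (2.3), $\langle b,\chi_\tau\rangle\le n/\omega$. This inequality also holds on $\mathcal U_0$, and hence on $\mathcal U$. Lemma 2.5 gives $z_{\mathsf{AR}}=\omega n$.

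An algorithm with ratio less than $\omega$ would thus decide the original formula with bounded error in time $2^{O(M^{2/3}\log M)}\le2^{O(M_0^{0.7})}$. This contradicts Hypothesis 2.3. □

### 2.5 Finding a First-stage Decision.

The instances above, like the hard instances in [3], have a trivial first stage. They show that the value is hard to estimate, but not that a good decision is hard to find.

The distinction matters. Suppose that $A\ge0$, and let $\bar x$ maximize $c^Tx$ subject to $Ax\le h$ and $x\ge0$. Since $Q$ is monotone and positively homogeneous, the decision $\bar x/2$ has value at least $\frac12(c^T\bar x+Q(h))\ge z_{\mathsf{AR}}/2$.

The model of [3] allows negative entries in $A$, which let the first stage install capacity. Then finding a decision is also hard.

**Theorem 2.9.** *Allow negative entries in $A$, and require only a decision $x$ of value at least $z_{\mathsf{AR}}/\rho$, with probability at least $2/3$.*

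*(a) Let $\omega$ and $m$ be as in Theorem 2.1, and let $\rho<\omega/48$. On instances with at most $2m$ rows and $\omega(\mathcal U)\le\omega$, an oracle algorithm needs at least $\frac23\,2^{m/(12\omega^2)}-1$ queries.*

*(b) Fix $0<\epsilon<1/3$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no randomized polynomial-time algorithm achieves $\rho=m^{1/3-\epsilon}$ on sets with tractable descriptions.*

*Proof.* Take a block instance with $\mathcal U=\mathcal U(\{\sigma\})$ and $|\Sigma|=q\ge\omega$. Let the first stage choose a substochastic table $x$, and give row $(j,a)$ the capacity $x_{ja}$. This adds $n$ rows that involve only $x$. The recourse value for a table $b$ is

$$
\sum_j\ \min_{a:\,b_{ja}>0}x_{ja}/b_{ja}.
$$

Taking $b=\chi_\sigma$ shows that the value of $x$ is at most $\langle x,\chi_\sigma\rangle$.

Now consider $x^*_{ja}=\frac12(\chi_\sigma)_{ja}+\frac1{2q}$. For each $b\in\mathcal U$, there are numbers $\lambda_j\ge0$ with $\sum_j\lambda_j\le n/\omega$ such that $b_{ja}\le\lambda_j$ for all $a\ne\sigma_j$. At least $n/2$ columns have $\lambda_j\le2/\omega$, and each of them contributes at least $\omega/(4q)$. So $z_{\mathsf{AR}}\ge n\omega/(8q)$.

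Consequently, if $\rho<\omega^2/(8q)$, every $\rho$-approximate decision satisfies

$$
\langle x,\chi_\sigma\rangle>n/\omega. \tag{2.4}
$$

For (a), take $q=6\omega$ and repeat the proof of Theorem 2.1, treating the output as one more substochastic table. The success probability is at most $(T+1)2^{-n/\omega}$.

For (b), the Valiant–Vazirani theorem [23] says that a randomized polynomial-time algorithm for finding the satisfying input of a uniquely satisfiable circuit implies $\mathsf{NP}\subseteq\mathsf{BPP}$. Apply the construction of Theorem 2.2(a) to such a circuit, with a rational $0<\delta\le\epsilon$ and $\omega=\lfloor q^{1-\delta}\rfloor$. There are at most $2q^3$ rows, and $(2q^3)^{1/3-\epsilon}<\omega^2/(8q)$ for large $q$. By (2.4), the decoder in that proof, run on the table $x$, lists the satisfying input. □

## 3 Adjustable Robust Problem: Reduction to Partial Covering.

We turn to the algorithms. By LP duality,

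$$
Q(h')=\inf\{h'^Tv\mid B^Tv\ge d,\ B\in\mathcal U,\ v\ge0\}. \tag{3.1}
$$

By [3, Theorem B.1], an algorithm that finds a $\rho$-approximate solution of (3.1) for every $h'\ge0$ yields a $\rho$-approximation for $\Pi_{\mathsf{AR}}$. That theorem does not use any column-wise structure.

We normalize (3.1) in three steps, losing a constant factor.

1. Delete the columns with $d_j=0$. Delete the rows with $h'_i=0$, together with every column that can be positive in such a row. The deleted columns with $d_j>0$ can later be covered at no cost, by averaging $B$ with a matrix of $\mathcal U$ that has maximal support. This loses a factor of two.
2. Scale rows and columns so that $h'=e$ and $d=e$.
3. Restricting $v$ to multiples of $e$ estimates the optimum within a factor $m$. By trying powers of two, we may therefore scale $\mathcal U$ so that the optimum lies in $[1/2,1]$.

We may thus assume that some $v^*\ge0$ and $B^*\in\mathcal U$ satisfy

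$$
\|v^*\|_1\le1,\qquad (B^*)^Tv^*\ge e. \tag{3.2}
$$

For a nonempty set $J$ of columns and a pair $(v,B)$ with $v\ge0$ and $B\in\mathcal U$, define

$$
\mathsf{cov}_J(v,B)=\sum_{j\in J}\min\{1,(B^Tv)_j\},\qquad
\mathsf{price}_J(v,B)=\frac{|J|^2\,\|v\|_1}{\mathsf{cov}_J(v,B)^2}.
$$

The price is infinite when the coverage is zero.

**Lemma 3.1.** *Suppose that for every nonempty $J$ we can find a pair of price at most $\beta$. Then $n$ such calls suffice to find $v\ge0$ and $B\in\mathcal U$ with $B^Tv\ge e$ and $\|v\|_1=O(\beta\log^2n)$.*

*Proof.* Let $J$ be the set of columns not yet covered, and find a pair $(v,B)$ of price at most $\beta$. Let $\nu(\theta)$ count the $j\in J$ with $(B^Tv)_j\ge\theta$. Then $\mathsf{cov}_J(v,B)=\int_0^1\nu(\theta)\,d\theta$.

Since $\int_0^1d\theta/(2\sqrt\theta)=1$, some $\theta\in(0,1]$ has $\nu(\theta)\ge\mathsf{cov}_J(v,B)/(2\sqrt\theta)$. We can choose it among the values $\min\{1,(B^Tv)_j\}$. The pair $(v/\theta,B)$ fully covers $\nu(\theta)$ columns of $J$, and

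$$
\sqrt{\|v/\theta\|_1}\le2\sqrt\beta\,\nu(\theta)/|J|.
$$

Remove these columns and repeat. We obtain pairs $(v_t,B_t)$ with $\sum_tB_t^Tv_t\ge e$. Put $a_t=\sqrt{\|v_t\|_1}$ and $a=\sum_ta_t$. The usual harmonic sum gives $a\le2\sqrt\beta H_n$. Now set

$$
B=\sum_t\frac{a_t}{a}B_t\in\mathcal U,\qquad v=\sum_t\frac a{a_t}v_t .
$$

All cross terms are non-negative, so $B^Tv\ge\sum_tB_t^Tv_t\ge e$. Also $\|v\|_1=a^2\le4\beta H_n^2$. Replacing the $a_t$ by rational approximations changes only the constant. □

## 4 $O(\sqrt m\log^2n)$-Approximation for Sets Given by an Oracle.

**Theorem 4.1.** *Given a linear optimization oracle for $\mathcal U$, one can compute an $O(\sqrt m\log^2n)$-approximation for $\Pi_{\mathsf{AR}}$ in polynomial time.*

*Proof.* Let $k=\lceil\sqrt m\rceil$. For each of the $m+1$ vectors $v\in\{e/k,e_1/k,\dots,e_m/k\}$, maximize the concave piecewise linear function $\mathsf{cov}_J(v,\cdot)$ over $\mathcal U$. The ellipsoid method does this in polynomial time [13].

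Rounding $kv^*$ down to an integer vector gives

$$
v^*\le\frac ek+\sum_{t=1}^{k'}\frac{e_{i_t}}k
$$

for some $k'\le k$ and some rows $i_t$, possibly repeated. By (3.2) and the subadditivity of $\min\{1,\cdot\}$,

$$
|J|\le\mathsf{cov}_J(e/k,B^*)+\sum_{t=1}^{k'}\mathsf{cov}_J(e_{i_t}/k,B^*).
$$

If the first term is at least $|J|/2$, its pair has price at most $4m/k\le4k$. Otherwise some other term is at least $|J|/(2k)$, and its pair has price at most $4k$. Lemma 3.1 completes the proof. □

## 5 $\tilde O(m^{1/3})$-Approximation for Sets Given by an LP Formulation.

An LP formulation lets us condition a relaxed solution on each variable of the formulation. Either some conditioning reveals useful rows, or we can combine many sampled rows without leaving the polytope.

**Theorem 5.1.** *If $\mathcal U$ has an LP formulation of size $N$, a randomized polynomial-time algorithm computes, with high probability, an $O((m\log N)^{1/3}\log^5m\log^2n)$-approximation for $\Pi_{\mathsf{AR}}$.*

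By Lemma 3.1, it suffices to find a pair of price $O((m\log N)^{1/3}\log^5m)$ for a given $J$. Prices can be checked, so a constant success probability is enough.

### 5.1 A Lifted Relaxation.

Round each coordinate of $v^*$ up to a number $2^{-l}$ with $0\le l\le\lceil\log m\rceil$. The resulting vector $\tilde v$ has $\|\tilde v\|_1\le3$. For $j\in J$, choose $0\le W^*_{ij}\le\tilde v_iB^*_{ij}$ with $\sum_iW^*_{ij}=1$. Let $r_i=\sum_{j\in J}W^*_{ij}$.

The rows with $r_i<|J|/(2m)$ account for less than half of $\sum_ir_i=|J|$. Group the other rows by the value $\tilde v_i=1/k$ and by the number $\mu=2^{-l}|J|$ for which $\mu\le r_i<2\mu$. There are $O(\log^2m)$ groups. So some group $S$, of size $s$, satisfies

$$
s\mu\ge|J|/\Lambda,\qquad s\le3k,\qquad\text{where }\Lambda=O(\log^2m). \tag{5.1}
$$

The algorithm tries all polynomially many triples $(k,\mu,s)$. For the correct triple, consider the following system in $B$, $W\in\mathbb R^{m\times J}$ and $u\in[0,1]^m$:

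$$
B\in\mathcal U,\quad 0\le W_{ij}\le\frac{B_{ij}}k,\quad \sum_iW_{ij}\le1,\quad \sum_{j\in J}W_{ij}=\mu u_i,\quad \sum_iu_i=s. \tag{5.2}
$$

It has a solution in which $u$ is the indicator vector of $S$, obtained by scaling down the rows of $W^*$.

Using the formulation of $\mathcal U$ and slack variables, write (5.2) as a bounded polyhedron $P=\{z\ge0\mid Ez=f\}$. It has $N'=O(N)$ coordinates, since $N\ge mn$.

By linear programming, find $\bar z\in P$ and a symmetric matrix $Z\ge0$, with columns $Z_\kappa$, such that

$$
EZ_\kappa=\bar z_\kappa f\quad\text{for all coordinates }\kappa,\qquad Z_{u_iu_i}=\bar z_{u_i}\quad\text{for all }i.
$$

This system is feasible: take $\bar z$ to be the solution above and $Z=\bar z\bar z^T$.

If $\bar z_\kappa=0$, then $Z_\kappa=0$, because $P$ is bounded. Otherwise $z^\kappa=Z_\kappa/\bar z_\kappa$ belongs to $P$, and we write $B^\kappa,W^\kappa,u^\kappa$ for its parts. Put $p_i=\bar z_{u_i}$. When $p_i>0$, abbreviate $z^{u_i}$ to $z^i$, and likewise for its parts. Then $u^i_i=1$, and the symmetry of $Z$ gives

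$$
p_i\,z^i_\kappa=\bar z_\kappa\,u^\kappa_i\le\bar z_\kappa. \tag{5.3}
$$

### 5.2 Rounding.

Let $L=\ln(100N'm)$ and $G=(mL)^{1/3}$.

**Lemma 5.2.** *If $\|u^\kappa\|_2^2\ge s/G$ for some $\kappa$ with $\bar z_\kappa>0$, we can find a pair of price at most $3\Lambda^2GH_m$.*

*Proof.* Sort the coordinates of $u^\kappa$ as $u_{(1)}\ge\dots\ge u_{(m)}$, and choose $t$ to maximize $t\,u_{(t)}^2$. Then $t\,u_{(t)}^2\ge\|u^\kappa\|_2^2/H_m\ge s/(GH_m)$.

Let $T$ index the $t$ largest coordinates, and put $v=\frac1k\sum_{i\in T}e_i$. By (5.2), $((B^\kappa)^Tv)_j\ge\sum_{i\in T}W^\kappa_{ij}$, and the right side is at most $1$. Hence $\mathsf{cov}_J(v,B^\kappa)\ge\mu t\,u_{(t)}$.

By (5.1), $\|v\|_1\le3t/s$ and $|J|\le\Lambda s\mu$. So the price is at most $3\Lambda^2s/(t\,u_{(t)}^2)\le3\Lambda^2GH_m$. □

For the other case we use Maurer's inequality [18]. For independent non-negative random variables $X_t$ and $a>0$,

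$$
\Pr\Big[\sum_t(X_t-\mathbb EX_t)\le-a\Big]\le\exp\Big(-\frac{a^2}{2\sum_t\mathbb EX_t^2}\Big). \tag{5.4}
$$

**Lemma 5.3.** *If $\|u^\kappa\|_2^2<s/G$ for all $\kappa$ with $\bar z_\kappa>0$, we can find a pair of price $O(\Lambda^2G)$ with probability at least $0.7$.*

*Proof.* Let $I=\{i\mid p_i\ge s/(2m)\}$. Since $\sum_ip_i=s$, we have $\sum_{i\in I}p_i\ge s/2$. Sample $i_1,\dots,i_s$ independently from $I$, with probabilities proportional to $p_i$. The probability of $i$ is at most $2p_i/s$.

Let $a=\sqrt{8mL/G}=\sqrt8\,G$ and $\eta=1/(a+2)$. Define

$$
z'=\bar z+\eta\sum_{t=1}^s\big(z^{i_t}-\mathbb E\,z^{i_t}\big).
$$

Every $z^i$ satisfies $Ez^i=f$, so $Ez'=f$.

**Feasibility.** Fix $\kappa$ with $\bar z_\kappa>0$. By (5.3), $X_t=z^{i_t}_\kappa/\bar z_\kappa$ equals $u^\kappa_{i_t}/p_{i_t}$. Therefore

$$
\mathbb EX_t\le\frac2s\sum_iu_i^\kappa=2,\qquad
\mathbb EX_t^2\le\frac2s\sum_{i\in I}\frac{(u^\kappa_i)^2}{p_i}\le\frac{4m}{sG}.
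$$

By (5.4), for each $t$ we have $\sum_{t'\ne t}(X_{t'}-\mathbb EX_{t'})\ge-a$, except with probability $\exp(-L)$. When this holds,

$$
z'_\kappa-\eta z^{i_t}_\kappa=\bar z_\kappa\Big(1+\eta\sum_{t'\ne t}(X_{t'}-\mathbb EX_{t'})-\eta\,\mathbb EX_t\Big)\ge\bar z_\kappa(1-\eta a-2\eta)=0.
$$

Coordinates with $\bar z_\kappa=0$ vanish in all these vectors. A union bound over $\kappa$ and $t$ shows that, with probability at least $0.99$,

$$
z'\ge\eta z^{i_t}\quad\text{for every }t. \tag{5.5}
$$

In that event $z'\in P$, so its matrix part $B'$ belongs to $\mathcal U$.

**Coverage.** Put $v=\frac1{\eta k}\sum_te_{i_t}$. By (5.1), $\|v\|_1\le3/\eta$. By (5.5) and (5.2),

$$
(B'^Tv)_j\ge Y_j:=\sum_tW^{i_t}_{i_tj}\qquad\text{for } j\in J.
$$

Since $u^i_i=1$, we always have $\sum_{j\in J}Y_j=s\mu$. Each $Y_j$ is a sum of independent $[0,1]$-valued variables. Let $\bar W$ be the $W$-part of $\bar z$. Then (5.3) gives

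$$
\mathbb EY_j\le2\sum_{i\in I}p_iW^i_{ij}\le2\sum_i\bar W_{ij}\le2 .
$$

Hence $\mathbb EY_j^2\le\mathbb EY_j+(\mathbb EY_j)^2\le3\,\mathbb EY_j$. By Markov's inequality, $\sum_jY_j^2\le12s\mu$ with probability at least $3/4$.

For all $Y\ge0$ we have $\min\{1,Y\}\ge\frac16(Y-Y^2/24)$. When both events hold, it follows that

$$
\mathsf{cov}_J(v,B')\ge s\mu/12\ge|J|/(12\Lambda).
$$

The price is then at most $432\Lambda^2(a+2)=O(\Lambda^2G)$. □

*Proof of Theorem 5.1.* One of the two lemmas applies, and gives a pair of price $O(\Lambda^2G\log m)=O((m\log N)^{1/3}\log^5m)$. We repeat the sampling to make the failure probability exponentially small, and apply Lemma 3.1. □

## 6 Comparison with Static Solutions.

The guarantee of [3] degrades linearly with the coupling factor.

**Proposition 6.1.** *For every $\mathcal U$,*

$$
z_{\mathsf{AR}}\le O\big(\omega(\mathcal U)\log n\log(m+n)\big)\cdot z_{\mathsf{Rob}}.
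$$

*If each constraint defining $\mathcal U$ involves only entries lying in some $k$ lines (rows or columns), then $\omega(\mathcal U)\le k$.*

*Proof.* Write $\omega=\omega(\mathcal U)$. We have $\mathcal U^+/\omega\subseteq\mathcal U\subseteq\mathcal U^+$. Dividing the uncertainty set by $\omega$ multiplies $Q$ by $\omega$, and $c^Tx\ge0$. Hence $z_{\mathsf{AR}}(\mathcal U)\le\omega\,z_{\mathsf{AR}}(\mathcal U^+)$. Also $z_{\mathsf{Rob}}(\mathcal U^+)\le z_{\mathsf{Rob}}(\mathcal U)$.

By [3, Theorem 6.1], the adaptivity gap of the column-wise and constraint-wise set $\mathcal U^+$ is $O(\log n\log(m+n))$. Rows with no remaining capacity are first removed as in Section 3, so full-dimensionality is not needed. This proves the first claim.

For the second, let $B\in\mathcal U^+$ and fix a defining constraint. By down-monotonicity, the restriction of $B$ to any one line belongs to $\mathcal U$. The average of its restrictions to the $k$ lines of the constraint dominates $B/k$ on those lines. So the restriction of $B/k$ to their union belongs to $\mathcal U$, and $B/k$ satisfies the constraint. □

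**Corollary 6.2.** *Fix $0<\alpha\le1$ and $\epsilon>0$, and consider instances with $n\le m$ and $\omega(\mathcal U)\le m^\alpha$.*

*(a) The worst-case adaptivity gap is $m^{\alpha+o(1)}$.*

*(b) With oracle access, the ratio $m^{\min(\alpha,1/2)+o(1)}$ is achievable in polynomial time. No smaller exponent is achievable with polynomially many queries.*

*(c) With an LP formulation of size at most $2^{m^\epsilon}$, the ratio $m^{\min(\alpha,(1+\epsilon)/3)+o(1)}$ is achievable in randomized polynomial time. Under Hypothesis 2.3, no exponent below $\min(\alpha,1/3)$ is.*

*Proof.* Part (a) follows from Proposition 6.1 and from Lemma 2.5, applied to $\mathcal U_0$ with $|\Sigma|=1$. For the upper bounds in (b) and (c), take the better of the static solution and the algorithm of Theorem 4.1 or 5.1.

For the lower bounds, apply Theorem 2.1 or 2.4 with $\omega=\lfloor m^{\alpha'}\rfloor$. Here $\alpha'$ is a rational number below, and arbitrarily close to, the claimed exponent. □

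## 7 Conclusion.

The near-optimality of static solutions extends well beyond column-wise and constraint-wise sets, but it has a definite limit. For $n\le m$, that limit is coupling $m^{1/2}$ under oracle access. For LP formulations of size $2^{m^\epsilon}$ it is coupling $m^{1/3}$, up to $\epsilon/3$ in the exponent and under Hypothesis 2.3.

Two questions remain open. The formulations in Theorem 2.4 have size superpolynomial in $m$, and we do not prove a polynomial lower bound for formulations of size $m^{O(1)}$. For tractable descriptions, the exponent lies between $1/3$ and $1/2$ unless $\mathsf{NP}\subseteq\mathsf{BPP}$, and we do not know its value.

## A Proof of Lemma 2.8.

The argument is that of [14, 20]. The lists define at most $q^2<\ell^{s+1}$ points $(\xi,y)\in\mathbb F_q^{s+1}$. By linear algebra, find a nonzero polynomial $\Phi(X,Y_1,\dots,Y_s)$ that vanishes at all these points and has degree less than $\ell$ in each variable.

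Suppose that $F_\xi(p)\in L_\xi$ for more than $D$ values of $\xi$, and write $f=f_p$. The polynomial

$$
\Phi\big(X,f(X),f(gX),\dots,f(g^{s-1}X)\big)
$$

has degree at most $\ell sr=D$ and more than $D$ roots. Hence it is zero.

Since $g$ generates $\mathbb F_q^*$, the binomial $X^{q-1}-g$ is irreducible over $\mathbb F_q$ [8, Theorem 3.75]. In the field $\mathbb K=\mathbb F_q[X]/(X^{q-1}-g)$ we have $X^q=gX$, and so $f(g^iX)=f^{q^i}$. Thus $f$ is a root of

$$
\Psi(Y)=\Phi\big(X,Y,Y^q,\dots,Y^{q^{s-1}}\big)\in\mathbb K[Y].
$$

For large $q$ we have $\ell\le q-1$. Distinct monomials in $Y_1,\dots,Y_s$ therefore give distinct powers of $Y$, and nonzero coefficients in $\mathbb F_q[X]$ stay nonzero in $\mathbb K$. So $\Psi$ is nonzero, and its degree is less than $q^s$.

Berlekamp's algorithm [4] finds all roots of $\Psi$ deterministically in time polynomial in $q^s$. Since $\deg f<r\le q-1$, the residue of $f$ in $\mathbb K$ determines $p$. Checking each root against the lists completes the algorithm. □
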